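# A Short Proof, and a Correction, of the Guarantees for Greedy Subspace Pursuit

Claude

*Autonomous unpublished manuscript*

**Abstract**—Kim and Chung bound the probability that two-stage orthogonal subspace matching pursuit (TSMP) misses the support of a row $k$-sparse signal of rank $r$ under Gaussian measurements. Their theorem is false as printed, even without noise, so it cannot be proved at full strength. We prove a replacement from a one-line matrix inequality and the tail bound for a random projection. Without noise and under their measurement condition, the failure probability is below $\epsilon^{rk^2}$. This gives their bound whenever their parameter $t$ satisfies $t-k+1\le rk^2$. The same proof shows that $O(k+(k/r)\ln n)$ measurements suffice. We also give short proofs, with unchanged constants, of their noiseless guarantees for orthogonal subspace matching pursuit (OSMP) and for completing a partial support. The noisy statements need a different hypothesis, and we prove two corrected forms.

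## I. Introduction

Compressive sensing recovers a sparse signal from few linear measurements. When several signals share a support, the rank of the signal matrix makes that support easier to find.

### A. Multiple measurement vector problem

We observe $Y=\Phi X_0+W$, where $\Phi$ is $m\times n$, $W$ is noise, and $X_0$ has rank $r$ and $k$ nonzero rows. The task is to find the set $\Omega$ of those rows.

OSMP [2], [3] selects $k$ indices greedily. TSMP [1] continues to $m-1$ indices and then prunes them by least squares.

### B. The guarantee for TSMP

We take the main theorem of [1] to be its guarantee for the proposed algorithm, Theorem VIII.3. All references to [1] concern the arXiv text of January 2016. The theorem assumes a Gaussian $\Phi$, an error of at most $\eta$ in the estimated signal subspace, and

$$m\ge k+t+\max\{4,1/\lambda^{-1}(z)\}\ln(4kn/\epsilon),\qquad t>k. \tag{1}$$

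The quantities $\lambda$ and $z$ are recalled in Section V. The theorem asserts that the candidate set fails to contain $\Omega$ with probability below

$$\sum_{i=t-k+1}^{t}\binom ti\epsilon^i. \tag{2}$$

We also treat the companion Theorems VII.1, VIII.1 and VIII.2 of [1].

### C. Comparison to other analyses

Davies and Eldar [2] proved noiseless recovery when $r=k$. Lee, Bresler and Junge [3] introduced subspace augmentation and bounded the best correlation on the support by an average. Kim, Wang, Nguyen and Shim [4] used that averaging to obtain sharper restricted isometry conditions, and they analyzed more than $k$ iterations when $r=1$.

For random matrices, Tropp and Gilbert [5] exploited the independence of the columns outside the support along a run with no errors. Hashemi and Vikalo [6] adapted this to orthogonal least squares. Blanchard and Davies [7] showed that rank reduces the effect of the $\ln n$ factor for rank-aware pursuits.

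Our deterministic arguments condense those of [1]–[4], and we claim no new idea for them. Counting wrong selections is the plan of [1]. Our main change is to weight the average of [3], [4] by squared column norms. The resulting lower bound has an exact beta distribution, which removes all coherence and singular value estimates from the TSMP proof.

### D. Our contributions

- Theorem V.3 and Corollary V.3.1 replace the main theorem of [1]. Their proof is short and gives (2) for $t-k+1\le rk^2$. Example 1 shows that some restriction is unavoidable, and that Theorem V.3 has the exact exponent in that example.
- Theorems V.1 and V.2 give the three companion theorems in full in the noiseless case.
- Examples 2 and 3 refute all four theorems at arbitrarily small noise levels. Our results retain the constants of [1] when $\eta$ bounds the error in the selection scores. Theorem V.4 gives a guarantee in the original noise measure.

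### E. Organization of this paper

Sections II–IV fix the setting. Section V states the guarantees, Section VI gives the counterexamples, and Section VII compares the proofs. The main proof is Appendix B, and the lemmas are in Appendix D.

## II. Notation

We write $\mathcal R(A)$ for the range of $A$, and $A_J$ and $A^J$ for its columns and rows indexed by $J$. We put $\sigma_{\min}(A)=\min_{\|x\|=1}\|Ax\|$. The projection onto a subspace $V$ is $P_V$.

For an index set $\Gamma$, let $P_\Gamma^\perp$ project onto $\mathcal R(\Phi_\Gamma)^\perp$. The matrix $\dot\Phi$ has columns $\dot\phi_i=P_\Gamma^\perp\phi_i/\|P_\Gamma^\perp\phi_i\|$, with $0/0=0$. Deterministic matrices may be real or complex, and random matrices are real.

## III. Formulation

Indices in $\Omega$ are *true* and the others are *false*. We assume $1\le r\le k<n$. As in [1], $X_0^\Omega$ is *row-nondegenerate*: any $r$ of its rows are independent.

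The signal subspace is $S=\mathcal R(\Phi X_0)$. The algorithms use an $r$-dimensional estimate $\hat S$, which equals $\mathcal R(Y)=S$ when $W=0$.

In noise, [1] also permits $\dim\hat S<\operatorname{rank}X_0$. Our results then apply with $X_0$ replaced by any fixed $X_0B$ for which $X_0^\Omega B$ is row-nondegenerate of rank $\dim\hat S$. This property is not automatic, as $X_0^\Omega=I_2$, $B=e_1$ shows.

## IV. Algorithm Description

### A. OSMP and TSMP

For $i\notin\Gamma$, define the computed score, the noiseless score and the best true score by

$$\hat s_\Gamma(i)=\|P_{P_\Gamma^\perp\hat S}\,\dot\phi_i\|,\qquad s_\Gamma(i)=\|P_{P_\Gamma^\perp S}\,\dot\phi_i\|,\qquad M_\Gamma=\max_{j\in\Omega\setminus\Gamma}s_\Gamma(j).$$

A *selection* adds a maximizer of $\hat s_\Gamma$ to $\Gamma$, with ties broken arbitrarily. Starting from $\emptyset$, OSMP makes $k$ selections. TSMP makes $m-1$ selections to obtain $\Omega_c$, and then keeps the indices of the $k$ largest rows of $\Phi_{\Omega_c}^\dagger Y$.

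Rescaling the columns of $\Phi$, and the rows of $X_0$ inversely, changes neither the scores nor row-nondegeneracy.

### B. Measurement of noise magnitude

The hypothesis in [1] is $\rho(\hat S):=\|P_{\hat S}-P_S\|\le\eta$. It is used there to deduce the following condition.

**(N)** At every selection under consideration that is made from a set $\Gamma\not\supseteq\Omega$, we have $|\hat s_\Gamma(i)-s_\Gamma(i)|\le\eta$ for all $i\notin\Gamma$.

The deduction rests on [1, Lemma G.5], which says that a projection cannot increase the distance between two subspaces. Example 2 disproves this. We therefore assume (N) directly, except in Theorem V.4. **Without noise, (N) holds automatically with $\eta=0$.**

Under (N), the selected index $i$ satisfies

$$s_\Gamma(i)\ge M_\Gamma-2\eta. \tag{3}$$

## V. Performance Guarantee

Let $0\le\eta\le1/2$ and $0<\epsilon<1$. Put

$$b=\sqrt{r/k},\qquad \tau=4\eta(1-\eta),\qquad \psi(x)=x-1-\ln x.$$

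The constants $f_1$ and $f_2$ of [1] are the respective roots of

$$b\sqrt x-\sqrt{1-x}=2\eta\qquad\text{and}\qquad b(2x-1)/\sqrt x=2\eta.$$

These roots lie in $(0,1)$ exactly when $2\eta<b$, which we assume whenever they are used. Finally, put

$$z=\min\Big\{\frac{1-\min\{f_1,f_2\}}k,\ \frac{1-\tau}r\Big\},\qquad \lambda(x)=\frac{x+\sqrt{x^2+4x}}{1-2\sqrt x}\quad(0<x<\tfrac14).$$

### A. Completing a partial support

For $0\le v<n-k$ and $i\notin\Omega\cup\Gamma$, define

$$a(v)=\min_{K\supseteq\Omega,\ |K|=k+v+1}\frac{\sigma_{\min}^2(\Phi_K)}{\max_{j\in K}\|\phi_j\|^2},\qquad \sigma(\Gamma,i)=\sigma_{\min}\big(\dot\Phi_{(\Omega\cup\{i\})\setminus\Gamma}\big).$$

**Theorem V.1.** *Assume (N) and $a(v)>\tau$. Start from a set $\Gamma_0$ with $|\Omega\setminus\Gamma_0|\le r$ and $|\Gamma_0\setminus\Omega|\le v$. Then the next $|\Omega\setminus\Gamma_0|$ selections are all true.*

*Proof.* Let $\Gamma_0\subseteq\Gamma\subsetneq\Omega\cup\Gamma_0$. Lemma D.1 gives $M_\Gamma=1$. For false $i\notin\Gamma$, Lemma D.2 gives

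$$s_\Gamma(i)^2\le1-\sigma(\Gamma_0,i)^2\le1-a(v)<(1-2\eta)^2.$$

By (3), $i$ is not selected. ∎

*Remark V.1.1.* A column norm never exceeds the largest singular value. Hence the quantities $(1-a_1(v))/(1+a_1(v))$, $a_2(v)$ and $a_3(v)$ of [1] are all at most $a(v)$. Each of the three conditions in [1, Theorem VII.1] therefore implies $a(v)>\tau$.

### B. Performance analysis for OSMP

**Theorem V.2.**

*(a) Let the normalized columns of $\Phi$ be independent and uniform on the sphere, and let*

$$m>k+\max\{4,1/\lambda^{-1}(z)\}\ln(4k^2n/\epsilon).$$

*Then the probability that (N) holds and OSMP fails is below $\epsilon$.*

*(b) Assume (N) and $\sigma_{\min}(\Phi_\Omega)>0$. OSMP returns $\Omega$ if, for all $\Gamma\subseteq\Omega$ and all false $i$,*

$$b\,\sigma_{\min}(\dot\Phi_{\Omega\setminus\Gamma})-\sqrt{1-\sigma(\Gamma,i)^2}>2\eta\quad\text{when }|\Gamma|<k-r,$$

*and $\sigma(\Gamma,i)^2>\tau$ when $|\Gamma|=k-r$. Both conditions follow from $a(0)>\max\{f_1,\tau\}$.*

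*Proof.* See Appendix A. ∎

These two parts are [1, Theorems VIII.1 and VIII.2] with (N) as the noise hypothesis.

### C. Performance analysis for TSMP

In this subsection, $X_0$ is fixed, $m\le n$, and $\Phi$ has i.i.d. centered Gaussian entries. By scaling, we take their variance to be one. Let $\mathbb P_{\rm fail}$ be the probability that (N) holds and $\Omega\not\subseteq\Omega_c$.

**Theorem V.3.** *Let $1\le p\le m-k$ be an integer and put $D=m-k-p+2$. Let $0<\beta\le\alpha<1$ satisfy $b(\alpha-\beta)\ge2\eta$ and $\beta^2D>k$. Then*

$$\mathbb P_{\rm fail}\le 2^kn^{p-1}e^{-rD\psi(\alpha^2)/2}+(p+1)^kn^pe^{-rp\,\psi(\beta^2D/k)/2}. \tag{4}$$

*The same bound holds if only $k+p-1$ selections are made.*

*Proof.* See Appendix B. ∎

**Corollary V.3.1.** *Let $0<u\le1/2$ satisfy $b(1-2u)/\sqrt{1-u}\ge2\eta$ and $u^2(m-2k)\ge6k$. Then*

$$\mathbb P_{\rm fail}\le(4kn)^ke^{-ru^2(m-2k)/4}. \tag{5}$$

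*In particular, (1) implies $\mathbb P_{\rm fail}<\epsilon^{rk^2}$. Thus $\mathbb P_{\rm fail}$ is below (2) whenever $t-k+1\le rk^2$.*

*Proof.* In (4), take $p=k$, $\alpha=\sqrt{1-u}$ and $\beta=u/\sqrt{1-u}$. We have $\psi(1-u)\ge u^2/2$, and $\psi(x)\ge x/2$ for $x\ge6$. Both exponentials are therefore at most $e^{-ru^2D/4}$. Their prefactors sum to at most $(4kn)^k$, which proves (5).

Under (1), take $u=kz$. By Lemma D.4 this choice is admissible, and $u^2(m-2k)>4k^2\ln(4kn/\epsilon)>6k$. Substituting in (5) gives $\mathbb P_{\rm fail}<\epsilon^{rk^2}$. Finally, (2) is at least $\epsilon^{t-k+1}$. ∎

*Remark V.3.1.* Without noise, take $u=1/2$. The failure probability is then at most $\delta\in(0,1)$ once

$$m\ge26k+\frac{16}r\big(k\ln(4kn)+\ln(1/\delta)\big).$$

By comparison, (1) requires $m>16k^2\ln n$ at every rank.

*Remark V.3.2 (second stage).* Almost surely $\Phi_{\Omega_c}$ has full column rank. If $\Omega\subseteq\Omega_c$, then $\Phi_{\Omega_c}^\dagger Y=X_0^{\Omega_c}+\Phi_{\Omega_c}^\dagger W$. Each row of the last term has norm at most $\|W\|_2/\sigma_{\min}(\Phi_{\Omega_c})$. Pruning therefore returns $\Omega$ if every nonzero row of $X_0$ has more than twice this norm. This always holds when $W=0$.

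The next result uses $\rho(\hat S)$ and does not assume (N). Let the columns of $U$ be an orthonormal basis of $\mathcal R(X_0^\Omega)$. Let $\gamma>0$ be the least singular value among the $r\times r$ submatrices of $U$.

**Theorem V.4.** *There are absolute constants $c,C>0$ with the following property. Suppose that $(\hat S,\Phi_\Omega)$ is independent of the false columns, that $\rho(\hat S)\le\gamma b/16$ almost surely, and that $m\ge Ck\ln n$. Then $\mathbb P(\Omega\not\subseteq\Omega_c)\le e^{-cm}$.*

*Proof.* See Appendix C. ∎

## VI. Counterexamples

### A. Noiseless case

**Example 1.** Take $\Omega=\{1,2\}$, $X_0^\Omega=(1,1)^\top/\sqrt2$, $W=0$, $n=20m$, and a standard Gaussian $\Phi$. We claim that

$$\mathbb P(\Omega\not\subseteq\Omega_c)\ge\tfrac12(9m)^{-m/2}. \tag{6}$$

The observation $y=(\phi_1+\phi_2)/\sqrt2$ is standard Gaussian. Each coordinate has modulus at most $1/(2\sqrt m)$ with probability at least $1/(3\sqrt m)$. Hence $\mathbb P(\|y\|\le1/2)\ge(9m)^{-m/2}$.

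Condition on such a $y\ne0$. For $j=1,2$, the vector $\sqrt2\phi_j$ has law $\mathcal N(y,I)$. Its total variation distance from $\mathcal N(0,I)$ is at most $\|y\|/\sqrt{2\pi}<1/5$.

Suppose that $j$ is the first true index selected. Then $j$ is also selected in the run with the same input $y$ and the other true column deleted. Ties in this reduced run have probability zero.

If $\sqrt2\phi_j$ had law $\mathcal N(0,I)$, the directions of the $n-1$ remaining columns would be i.i.d. The reduced run would then select $j$ with probability $(m-1)/(n-1)<1/20$. So the original run selects a true index with conditional probability at most $2(1/20+1/5)=1/2$. This proves (6).

Now take $m$ even, $t=m/2$ and $\epsilon=e^{-\sqrt m}$. Since $z=1/4$, condition (1) holds for large $m$. But (2) is at most $me^{-\sqrt m(m/2-1)}$, which is eventually smaller than (6). Thus [1, Theorem VIII.3] is false with $\eta=0$.

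In the other direction, apply (4) with $p=\lfloor m/\ln m\rfloor$ and $\alpha^2=\beta^2=(\ln m)^3/m$. Both prefactors are $e^{O(m)}$. The two exponentials are $m^{-(1/2+o(1))m}$ and $e^{-(1/4+o(1))m(\ln m)^2}$. Together with (6), this shows that the failure probability is $m^{-(1/2+o(1))m}$.

### B. Noisy case

**Example 2.** Fix $0<\eta<1/2$ and put $\delta=\eta/2$. Take $\Phi=I_4$, $\Omega=\{1,2\}$, $X_0^\Omega=I_2$ and

$$Y=[\,e_1+\delta e_3,\ e_2+2\delta e_4\,],\qquad \hat S=\mathcal R(Y).$$

Then $\rho(\hat S)\le\eta$ and $a_3(0)=1$, so the hypotheses of [1, Theorems VII.1 and VIII.2] hold from the empty starting set.

The first selection is $1$. The projected estimate then contains $e_3$ but neither $e_2$ nor $e_4$, so the second selection is $3$. Both theorems therefore fail. The projection has increased the distance between the subspaces to $1$.

**Example 3.** Fix $0<\eta<1/(2\sqrt2)$. Take a Gaussian $\Phi$, $\Omega=\{1,2\}$ and $X_0^\Omega=(1,\delta)^\top$. Let $w$ be an independent Gaussian vector. Put $Y=\phi_1+\delta w$ if this gives $\rho(\mathcal R(Y))\le\eta$, and put $Y=\Phi X_0$ otherwise. As $\delta\to0$, the probability of the first case tends to one.

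On input $\phi_1+\delta w$, the columns $2,\dots,n$ are exchangeable and ties have probability zero. Index $2$ is therefore selected with probability at most $(m-1)/(n-1)$. Yet [1, Theorems VIII.1 and VIII.3], with $t=3$ and a small fixed $\epsilon$, promise success with high probability for $m=O(\ln n)$. Both theorems fail, and Theorem V.4 cannot omit its dependence on the signal.

## VII. Discussion

### A. Comparison of the proofs

The argument for [1, Theorem VIII.3] passes through two auxiliary theorems, four propositions and more than a dozen lemmas. It converts projected coherences into singular values and then into scores, and it treats the last $r$ true indices separately. The route of [4] requires restricted isometry estimates for the projected matrices, followed by a restricted isometry theorem for Gaussian matrices.

Appendix B needs only the first inequality of Lemma D.1 and the scalar tail bound in Lemma D.3. It handles all ranks and any order of true and false selections.

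### B. Why the original bound fails

The proof in [1] conditions on $\Phi_\Omega$ and charges a factor $\epsilon$ for each false selection. It does so through [1, Lemma G.17], which bounds the conditional probability of a large coherence. That coherence includes pairs of true columns, and these are fixed by the conditioning.

An unfavorable $\Phi_\Omega$ is a single event, and it can spoil every selection at once. The first term of (4) accounts for this event.

## VIII. Conclusion

Under Gaussian measurements, both the best true score and each false score are controlled by the length of a projected random unit vector. This gives a short proof of a corrected guarantee for TSMP with fewer measurements. We have not determined the full set of parameters for which (2) is valid.

## Appendix A: Proof of Theorem V.2

(a) Normalize the columns. Put $u=kz$ and $L=\ln(4k^2n/\epsilon)$. Lemma D.4 gives $mz^2>4L>6$. By Lemma D.3 with $d=1$,

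$$\mathbb P(|\langle\phi_i,\phi_j\rangle|\ge z)\le e^{-mz^2/4}\le e^{-L}\qquad(i\ne j).$$

Outside an event of probability at most $kne^{-L}<\epsilon$, all these inner products with $j\in\Omega$ have modulus below $z$. Gershgorin's theorem then gives $\sigma_{\min}^2(\Phi_\Omega)\ge1-u$.

For $\Gamma\subsetneq\Omega$ and false $i$, Lemmas D.1 and D.2 now give $M_\Gamma\ge b\sqrt{1-u}$ and

$$s_\Gamma(i)^2\le\|P_{\mathcal R(\Phi_\Omega)}\phi_i\|^2\le\frac{\|\Phi_\Omega^\top\phi_i\|^2}{1-u}<\frac{kz^2}{1-u}\le\frac{b^2u^2}{1-u}.$$

Hence $M_\Gamma-s_\Gamma(i)>b(1-2u)/\sqrt{1-u}\ge2\eta$, and (3) excludes $i$.

(b) By Lemmas D.1 and D.2, the first condition gives $M_\Gamma-s_\Gamma(i)>2\eta$ for $|\Gamma|<k-r$. So the first $k-r$ selections are true. The second condition is exactly what the proof of Theorem V.1 needs to finish.

For the last assertion, Lemma D.2 shows that all the singular values involved are at least $\sqrt{a(0)}$. The claim follows because $b\sqrt x-\sqrt{1-x}$ is increasing and equals $2\eta$ at $f_1$. ∎

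## Appendix B: Proof of Theorem V.3

Let $\mathcal F$ consist of the sets $\Gamma\not\supseteq\Omega$ with fewer than $p$ false indices. Then $|\mathcal F|\le2^kn^{p-1}$. For every $\Gamma\in\mathcal F$, almost surely $\Phi_{\Omega\cup\Gamma}$ has full column rank and $\mathcal R(\Phi_\Gamma)^\perp$ has dimension $N=m-|\Gamma|\ge D>k$.

*Step 1: true scores are large.* Fix $\Gamma\in\mathcal F$, and take $J,A,Q$ as in Lemma D.1. If $|J|\le r$, then $M_\Gamma=1$.

Otherwise, condition on $\Phi_\Gamma$. In an orthonormal basis of $\mathcal R(\Phi_\Gamma)^\perp$, the matrix $A$ is a standard Gaussian vector of dimension $N|J|$. The map $A\mapsto AQQ^\top$ is an orthogonal projection of rank $Nr$, and $\|AQQ^\top\|_F=\|AQ\|_F$. Since $b^2\le r/|J|$, Lemmas D.1 and D.3 give

$$\mathbb P(M_\Gamma<\alpha b)\le e^{-rD\psi(\alpha^2)/2}.$$

So the first term of (4) bounds the probability that $M_\Gamma<\alpha b$ for some $\Gamma\in\mathcal F$.

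*Step 2: many large false scores are unlikely.* A *chain* consists of distinct false indices $i_1,\dots,i_p$ and sets $T_1\subseteq\dots\subseteq T_p\subsetneq\Omega$. Each true index has $p+1$ possible entry times, counting "never". There are therefore at most $(p+1)^kn^p$ chains.

Put $\Gamma_h=T_h\cup\{i_1,\dots,i_{h-1}\}\in\mathcal F$. Call the chain *bad* if $s_{\Gamma_h}(i_h)\ge\beta b$ for every $h$.

Fix a chain, and condition on $\Phi_\Omega,\phi_{i_1},\dots,\phi_{i_{h-1}}$. This determines the first $h-1$ scores of the chain. It also determines $P_{\Gamma_h}^\perp S$, which we enlarge to dimension $r$ if necessary. The vector $\dot\phi_{i_h}$ remains uniform on the unit sphere of $\mathcal R(\Phi_{\Gamma_h})^\perp$.

Since $\psi$ increases on $(1,\infty)$, Lemma D.3 bounds the conditional probability of $s_{\Gamma_h}(i_h)\ge\beta b$ by $e^{-r\psi(\beta^2D/k)/2}$. Multiply over $h$ and sum over chains. The second term of (4) then bounds the probability that a bad chain exists.

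*Step 3: conclusion.* Suppose that (N) holds and the first $k+p-1$ selections omit a true index. At least $p$ of them are then false. The first $p$ false selections, with the sets of true indices preceding them, form a chain. If $M_\Gamma\ge\alpha b$ throughout $\mathcal F$, then (3) gives

$$s_{\Gamma_h}(i_h)\ge\alpha b-2\eta\ge\beta b\qquad\text{for all }h,$$

so this chain is bad. One of the two events bounded above must therefore occur. ∎

## Appendix C: Proof of Theorem V.4

Use Appendix B with $p=k$, $\alpha=1/2$ and $\beta=1/4$. Step 1 is unchanged. By the independence assumption, Step 2 applies to $\hat s$ once we also condition on $\hat S$.

For a standard Gaussian $N\times d$ matrix with $d\le N$, each of the events $\sigma_{\max}\ge\sqrt N+\sqrt d+x$ and $\sigma_{\min}\le\sqrt N-\sqrt d-x$ has probability at most $e^{-x^2/2}$ [9, Theorem II.13]. Take $x=\sqrt m/4$ and $C$ large. Outside an event of probability at most $(1+|\mathcal F|)e^{-m/32}$,

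$$\|\Phi_\Omega U\|_2\le2\sqrt m,\qquad \sigma_{\min}(AQ)\ge\sqrt m/2\quad\text{for all }\Gamma\in\mathcal F.$$

The least nonzero singular value of $U^J$ is at least $\gamma$. To see this, delete or add rows to reach an $r\times r$ submatrix of $U$.

Let $v=AQ\xi$ be a unit vector of $P_\Gamma^\perp S$. We can write $Q\xi=U^Jw$ with $\|w\|\le2/(\gamma\sqrt m)$. Then $v=P_\Gamma^\perp\Phi_\Omega Uw$, and $\Phi_\Omega Uw\in S$ has norm at most $4/\gamma$. Hence

$$\operatorname{dist}(v,P_\Gamma^\perp\hat S)\le4\rho(\hat S)/\gamma\le b/4.$$

It follows that $|\langle v,\dot\phi_j\rangle|\le\hat s_\Gamma(j)+b/4$. Maximizing over $v$ gives $\hat s_\Gamma(j)\ge s_\Gamma(j)-b/4$.

Outside the exceptional event of Step 1, every index selected from a set in $\mathcal F$ thus has computed score at least $b/4$. A failure then produces a chain that is bad for $\hat s$. The three exceptional probabilities sum to at most $3n^{2k}e^{-c'm}$ for an absolute $c'>0$. This is at most $e^{-cm}$ when $C$ is large. ∎

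## Appendix D: Proof of Lemmas

**Lemma D.1.** *Let $J=\Omega\setminus\Gamma\ne\emptyset$, and let $\Phi_{\Omega\cup\Gamma}$ have full column rank. Put $A=P_\Gamma^\perp\Phi_J$, and let the columns of $Q$ be an orthonormal basis of $\mathcal R(X_0^J)$. Then*

$$M_\Gamma^2\ge\|AQ\|_F^2/\|A\|_F^2.$$

*Consequently $M_\Gamma=1$ if $|J|\le r$, and always $M_\Gamma\ge b\,\sigma_{\min}(\dot\Phi_J)$.*

*Proof.* The space $V=P_\Gamma^\perp S$ equals $\mathcal R(AQ)$. Writing $a_j$ for the columns of $A$, we have

$$M_\Gamma^2\|A\|_F^2\ge\sum_{j\in J}s_\Gamma(j)^2\|a_j\|^2=\|P_VA\|_F^2\ge\|P_VAQ\|_F^2=\|AQ\|_F^2.$$

By row-nondegeneracy, $Q$ has $d=\min\{r,|J|\}$ columns, so it is unitary if $|J|\le r$. For the last claim, rescale the columns of $\Phi$ so that $A=\dot\Phi_J$. The ratio is then at least $d\,\sigma_{\min}^2(A)/|J|$, and $d/|J|\ge b^2$. ∎

**Lemma D.2** (cf. [3]). *Let $\Gamma_0\subseteq\Gamma\subseteq\Omega\cup\Gamma_0$ and $i\notin\Omega\cup\Gamma$. If $P_\Gamma^\perp\phi_i=0$, then $s_\Gamma(i)=0$. Otherwise*

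$$1-s_\Gamma(i)^2\ge\frac{\operatorname{dist}^2(\phi_i,\mathcal R(\Phi_{\Omega\cup\Gamma}))}{\|P_\Gamma^\perp\phi_i\|^2}\ge\sigma(\Gamma_0,i)^2.$$

*Also, if $\Gamma\subseteq K$ and $\emptyset\ne J\subseteq K\setminus\Gamma$, then $\sigma_{\min}(\dot\Phi_J)\ge\sigma_{\min}(\Phi_K)/\max_{j\in K}\|\phi_j\|$.*

*Proof.* The space $\mathcal R(\Phi_{\Omega\cup\Gamma})$ contains both $P_\Gamma^\perp S$ and $\phi_i-P_\Gamma^\perp\phi_i$. This gives the first inequality.

Replacing $\Gamma$ by $\Gamma_0$ preserves the numerator and cannot decrease the denominator. The fraction then becomes the squared distance of one column of $\dot\Phi_{(\Omega\cup\{i\})\setminus\Gamma_0}$ from the span of the others. This is at least $\sigma(\Gamma_0,i)^2$.

For the last claim, we may assume $\sigma_{\min}(\Phi_K)>0$. Then $\dot\Phi_Jx=\Phi_Kw$ for a vector $w$ with $w_j=x_j/\|P_\Gamma^\perp\phi_j\|$ on $J$. Thus $\|w\|\ge\|x\|/\max_{j\in K}\|\phi_j\|$. ∎

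**Lemma D.3** ([8, Lemma 2.2]). *Let $g$ be standard Gaussian in $\mathbb R^N$, let $P$ be a fixed orthogonal projection of rank $d$ with $0<d<N$, and put $Z=\|Pg\|^2/\|g\|^2$. Then $e^{-d\psi(x)/2}$ bounds $\mathbb P(Z\le xd/N)$ for $0<x<1$, and it bounds $\mathbb P(Z\ge xd/N)$ for $x>1$.*

**Lemma D.4.** *If $2\eta<b$ and $u=kz$, then*

$$0<u\le\tfrac12,\qquad b(1-2u)/\sqrt{1-u}\ge2\eta,\qquad 1/\lambda^{-1}(z)\ge4/z^2.$$

*Proof.* The defining equations give $1/2\le f_1,f_2<1$, and $\tau<1$. Hence $0<u\le1/2$.

The function $G(x)=b(2x-1)/\sqrt x$ is increasing. On $[1/2,1]$ it is at least $b\sqrt x-\sqrt{1-x}$, because $(1-x)/\sqrt x\le\sqrt{1-x}$ there. So $G(f_1)\ge2\eta=G(f_2)$, which gives $f_2\le f_1$. It follows that $1-u\ge f_2$ and $G(1-u)\ge2\eta$.

Finally, $\lambda$ is increasing and $\lambda(x)\ge2\sqrt x$, so $\lambda^{-1}(z)\le z^2/4$. ∎
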